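# Learning the Most Robust Classifier in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the best possible adversarially robust classifier can be learned efficiently in high dimension, with no hypothesis class and no assumption on the labels. Fix an $\ell_2$ radius $r>0$ and an accuracy $\varepsilon>0$. Suppose the inputs have bounded density with respect to an unknown strongly log-concave measure on $\mathbb R^d$, or with respect to the uniform measure on the cube. In time polynomial in $d$, our algorithm returns a deterministic classifier whose robust loss at radius $r$ is within $\varepsilon$ of the infimum over *all* measurable classifiers at the same radius. For fixed $\varepsilon$ and small $r$ the exponent of $d$ is $O(1/r^2)$. This order is necessary even for the sample size.

The proof rests on two dimension-free facts about randomized smoothing. Under any log-concave marginal, the optimal distributional adversarial loss converges to the optimal robust loss as the noise level decreases. Under the marginals above, every smoothed classifier is exponentially close to a low-degree polynomial, whatever its base classifier.

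## 1 Introduction and Related Work

A classifier $h$ is robustly correct on an example $(x,y)$ if it predicts $y$ on the whole ball of radius $r$ around $x$. Its robust loss $R_r(h)$ is the probability that this fails. The most a defense can achieve is $\mathrm{OPT}_r=\inf_hR_r(h)$, with the infimum taken over all classifiers. We ask whether this value can be reached with polynomial data and computation.

Two approaches have been studied extensively. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) averages a base classifier over Gaussian noise. It yields efficient certificates, but does not say how much robustness the noise has cost. Robust PAC learning (Cullina et al., 2018; Montasser et al., 2019) competes with the best member of a class of finite VC dimension. Its optimal sample complexity is now known (Montasser, 2026; Hanneke and Shaeiri, 2026), through learners that call an oracle for robust empirical risk minimization.

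Ahmadi, Bhandari, Blum, Dan and Jain (2024) connected the two approaches by introducing *distributional adversarial loss*, in which the adversary chooses a distribution over perturbed inputs. Their guarantee for smoothing needs a VC class and an optimization oracle. It also has an additive total variation term that is small only when the noise level $\sigma$ is much larger than $r$.

We remove the class, the oracle and the additive term, at the price of an assumption on the marginal of $x$. Some assumption is unavoidable (Section 4). Ours allows Gaussians with covariance at most the identity, strongly log-concave measures, the uniform measure on the cube, and arbitrary bounded reweightings of these. The learner does not know the marginal, and the labels are arbitrary. For fixed $r,\varepsilon>0$, we obtain in polynomial time
$$R_r(h)\le \mathrm{OPT}_r+\varepsilon .$$
There is no approximation factor in the loss or in the radius. To our knowledge this is new even for the standard Gaussian marginal. At $r=0$, no finite sample size gives such a guarantee. In this sense the robust problem is easier than the ordinary one.

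**Derandomization:** Our classifier thresholds the Gaussian smoothing of a polynomial. That smoothing has a closed form, so prediction uses no randomness. Training is a convex problem and never searches for an adversarial example.

**Our Contributions.**

- We give a polynomial-time agnostic learner that attains the optimal robust loss over all classifiers. Its robustness can be certified. [Sections 2.3 and 3, Theorems 1, 2 and 8]
- For all log-concave marginals, the optimal distributional adversarial loss exceeds $\mathrm{OPT}_r$ by at most $\tilde O(\sigma/r)$, in every dimension. [Section 2.4, Theorem 7]
- We prove a dimension-free polynomial approximation theorem for arbitrary smoothed classifiers, without product structure in the marginal. [Lemma 5]
- Every learner needs $d^{\Omega(1/r^2)}$ examples, which matches our exponent. [Section 4, Theorem 9]

Complete proofs appear in Appendix A.

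**Further related work.** Bhagoji et al. (2019) and Pydi and Jog (2020) expressed $\mathrm{OPT}_r$ through optimal transport. Bhattacharjee and Chaudhuri (2020) studied nonparametric rules that approach it in the large-sample limit. Efficient learners are known for parametric problems, such as two Gaussian classes (Dan et al., 2020) and halfspaces (Montasser et al., 2020). For general marginals, robust learning can be computationally hard (Bubeck et al., 2019).

The closest algorithmic result is that of Lange and Vasilyan (2025). They combine constrained polynomial regression with local correction to learn halfspaces under subgaussian isotropic log-concave marginals. Their output is non-robust with probability $O(r+\varepsilon)$. Our benchmark is every classifier and our excess loss is $\varepsilon$, though the two families of marginals are incomparable.

Learning by thresholding a fitted polynomial follows Kalai et al. (2008) and Klivans et al. (2008). Bizeul and Klartag (2025) study regression of Lipschitz functions under log-concave measures in terms of their polynomial approximation rate, and our lower bound is in the spirit of their entropy estimates. The differential inequality in our proof of Lemma 5 comes from Klartag and Putterman (2023). We combine it with the large-noise behavior of functions orthogonal to polynomials.

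## 2 Robust Learning without a Hypothesis Class

### 2.1 Problem Setup

**Loss function.** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,+1\}$ with marginal $\mathcal D_X$. Let $\mathcal A_r(x)$ be the closed Euclidean ball of radius $r$ around $x$. For a Borel classifier $h$, set
$$R_r(h)=\Pr_{(x,y)\sim\mathcal D}\big[\exists x'\in\mathcal A_r(x):h(x')\ne y\big],\qquad \mathrm{OPT}_r=\inf_hR_r(h).$$
The event is an analytic set, and so is measurable in the completion of $\mathcal D$.

**Notation.** Throughout, $Z\sim\mathcal N(0,I_d)$ is independent of everything else, and
$$P_sf(x)=\mathbb E f(x+\sqrt s Z),\qquad \mu_s=\mu*\mathcal N(0,sI_d).$$
We write $\mathcal P_k$ for the polynomials of degree less than $k$. The operator $P_s$ maps $\mathcal P_k$ to itself, and is a contraction from $L^2(\mu_{a+s})$ to $L^2(\mu_a)$. Norms of tensors are Hilbert–Schmidt norms. Running time counts arithmetic operations on real numbers.

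**Marginals.** A density $\varphi$ is $\kappa$-strongly log-concave if $\varphi(x)e^{\kappa\|x\|^2/2}$ is log-concave.

**Definition.** A probability measure $\mu$ is *regular* if it has a log-concave density and $\mu_1$ is $\frac12$-strongly log-concave. For $B\ge1$, the distribution $\mathcal D$ is *$B$-regular* if $\mathcal D_X\le B\mu$ for some regular $\mu$.

Every $1$-strongly log-concave measure is regular, by fact (F1) in the appendix. So is every product of log-concave densities on $[0,1]$: in that case the Hessian of minus the log-density of $\mu_1$ is $I-\operatorname{Cov}(X\mid X+Z)\succeq\frac34I$. Other scales are handled by rescaling $x$ and $r$ together. A $B$-regular marginal can have many modes and gaps between the classes. The learner knows $B$ but not $\mu$.

### 2.2 Learning Algorithm

Let $0<r\le1$ and $\alpha,\varepsilon,\delta\in(0,\frac12)$. For a large absolute constant $C_0$, put
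$$\Lambda=\ln\frac{2B}{\varepsilon},\quad s=\frac{\alpha^2r^2}{24\Lambda},\quad J=\Big\lceil\frac4{\alpha^2\varepsilon}\Big\rceil,\quad \Delta=\frac rJ,\quad k=\Big\lceil\frac{C_0\Lambda^2}{\alpha^4r^2}\Big\rceil. \tag{1}$$

A *ladder* is a family $q=(q_{-J},\dots,q_J)$ of $C^1$ functions. Its *defect* at $z$ is
$$v_q(z)=\max_{-J\le j<J}\Big(\Delta\max\{\|\nabla q_j(z)\|,\|\nabla q_{j+1}(z)\|\}-q_{j+1}(z)+q_j(z)\Big)_+ .$$
If the defect vanishes everywhere, then $q_J(x)$ and $q_{-J}(x)$ bound $q_0$ from above and below on $\mathcal A_r(x)$. The condition discretizes the inequality $\partial_tu\ge\|\nabla u\|$, as in the Hamilton–Jacobi form of transport duality. It is useful because $v_q(z)$ is convex in $q$.

For a ladder $q$ of polynomials, write $p_j=P_sq_j$ and define
$$c_q(x)=Je^{r^2/2s}\sqrt{P_s(v_q^2)(x)},\qquad 
\ell_q(x,y)=\begin{cases}(p_J(x))_+&y=-1,\\ (1-p_{-J}(x))_+&y=+1.\end{cases}$$
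The training objective is the convex function
$$\Phi(q)=\mathbb E_{\mathcal D}\big[\ell_q(x,y)+\varepsilon^{-2}c_q(x)^2\big].$$
For $\tau\in[0,1]$, define the set of examples
$$M_\tau=\{y=-1,\ p_J(x)\ge\tau-2\varepsilon\}\ \cup\ \{y=+1,\ p_{-J}(x)\le\tau+2\varepsilon\}.$$

The algorithm uses fresh examples in each step.

1. Move the origin to the coordinatewise median of $O(\log(d/\delta))$ inputs.
2. Minimize $\Phi$ to within $\varepsilon$ by stochastic subgradient descent. The domain consists of ladders in $\mathcal P_k$ whose vector of monomial coefficients has norm at most $(dk)^{C_1k}$, for a large absolute constant $C_1$.
3. Choose $\tau\in[0,1]$ to minimize the frequency of $M_\tau$ among $O(\varepsilon^{-2}\log(1/\delta))$ examples.
4. Output the classifier with $h(x)=+1$ if $p_0(x)>\tau$, and $h(x)=-1$ otherwise.

### 2.3 Agnostic Robust Learning over All Classifiers

**Theorem 1 (Optimal robust loss in polynomial time).** Let $r>0$, $B\ge1$ and $\varepsilon,\delta\in(0,\frac12)$. There is an algorithm that, given i.i.d. examples from any $B$-regular $\mathcal D$, outputs a polynomial threshold function $h$ such that, with probability at least $1-\delta$,
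$$R_r(h)\le\mathrm{OPT}_r+\varepsilon .$$
Its sample size and running time are $(dk)^{O(k)}\log^2(1/\delta)$, where
$$k=O\!\left(\frac{B^4\log^2(B/\varepsilon)}{\varepsilon^4\min\{r,1\}^2}\right).$$

We derive this from a comparison with a slightly larger radius. In that form the exponent is only polylogarithmic in $B/\varepsilon$.

**Theorem 2 (Learning with tolerance).** Let $\mathcal D$ be $B$-regular and take the parameters in (1). The algorithm of Section 2.2 uses $(dk)^{O(k)}\log^2(1/\delta)$ examples and time. With probability at least $1-\delta$,
$$R_r(h)\le \mathrm{OPT}_{(1+\alpha)r}+8\varepsilon .$$

The proofs use four lemmas, none of whose bounds involves $d$. The first removes the tolerance. The loss of a fixed classifier can rise abruptly with the radius, but the optimal loss cannot.

**Lemma 3.** If $\mathcal D_X\le B\mu$ and $\mu$ has a log-concave density, then for all $r,\alpha>0$,
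$$\mathrm{OPT}_{(1+\alpha)r}\le\mathrm{OPT}_r+4B\alpha .$$

Noise of variance $t$ moves a point by about $\sqrt{td}$. The second lemma shows that, after a suitable change of classifier, it costs only about $\sqrt t$ in margin.

**Lemma 4.** Under the assumption of Lemma 3, for every classifier $h$ and all $r',\gamma,t>0$ there is a smooth $1$-Lipschitz function $F:\mathbb R^d\to\mathbb R$ with
$$\Pr\big[yF(x+\sqrt tZ)\le r'-\gamma\big]\le R_{r'}(h)+2Be^{-\gamma^2/2t}.$$

The third lemma takes the place of a VC assumption.

**Lemma 5.** Let $\mu$ be regular, let $a,s>0$ satisfy $a+s\le1$, and let $k\ge1$ be an integer. For every bounded measurable $f$ there is $q\in\mathcal P_k$ with
$$\|P_sf-q\|_{L^2(\mu_a)}\le e^{-ks/4}\|f\|_\infty .$$

Closeness on average does not protect against an adversary, who can aim for a set of tiny measure. The last lemma uses one more smoothing to pass from an average defect to a bound on an entire ball.

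**Lemma 6.** For every ladder $q$ of polynomials, every $x$ and every $x'\in\mathcal A_r(x)$,
$$p_{-J}(x)-c_q(x)\le p_0(x')\le p_J(x)+c_q(x).$$

Lemmas 4 and 5 produce a polynomial ladder whose objective is at most $\mathrm{OPT}_{(1+\alpha)r}+4\varepsilon$. Lemma 6 turns any ladder into a classifier with robust loss at most its objective plus $3\varepsilon$. Theorem 2 then follows by convex optimization.

### 2.4 Connection to Randomized Smoothing

For Gaussian smoothing, the distributional adversarial loss of a base classifier $b$ is (Ahmadi et al., 2024)
$$\mathrm{DR}_{r,\sigma}(b)=\mathbb E_{(x,y)\sim\mathcal D}\Big[\sup_{x'\in\mathcal A_r(x)}\Pr_Z[b(x'+\sigma Z)\ne y]\Big].$$
Comparing this with the robust loss by the triangle inequality requires $\sigma\sqrt d\ll r$. For log-concave marginals, $\sigma\ll r$ is enough.

**Theorem 7 (Smoothing is nearly lossless).** Suppose $\mathcal D_X\le B\mu$, where $\mu$ has a log-concave density. For $0<\sigma<r$, let $\beta=\frac{B\sigma}r\big(2+4\sqrt{2\ln(r/\sigma)}\big)$. Then
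$$\mathrm{OPT}_r\le\inf_b\mathrm{DR}_{r,\sigma}(b)\le\mathrm{OPT}_r+\beta .$$
If $\mathcal D$ is $B$-regular, a base classifier with $\mathrm{DR}_{r,\sigma}(b)\le\mathrm{OPT}_r+\beta+\varepsilon$ can be learned with the resources and confidence of Theorem 1.

## 3 Derandomization and Certification

Ahmadi et al. derandomize a classifier by fixing a sample of its random coins. Their guarantee concerns a classifier chosen before the coins. Here $p_0=P_sq_0$ is an explicit polynomial, so there are no coins to fix. Lemma 6 holds however the ladder was trained, and it gives a certificate.

**Theorem 8 (Certifying the learned classifier).** Let $h$ be the output of the algorithm in Section 2.2, and let $\delta'\in(0,\frac12)$. There is a randomized procedure that, on input $x$, returns a label or abstains. It takes time $(dk(1+\|x\|))^{O(k)}\log(1/\delta')$, with $\|x\|$ measured from the new origin, and has the following properties.

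1. For every $x$, with probability at least $1-\delta'$, it abstains or returns a label that $h$ takes on all of $\mathcal A_r(x)$.
2. With probability at least $1-\delta$ over training on a $B$-regular $\mathcal D$, there is a set of examples of probability at least $1-\mathrm{OPT}_{(1+\alpha)r}-8\varepsilon$ on each of which it returns $y$ with probability at least $1-\delta'$.

The first property needs no assumption on the data.

## 4 Lower Bound

**Theorem 9.** Let $r\le10^{-4}$, $d\ge r^{-4}$ and $m=\lfloor10^{-8}/r^2\rfloor$. Suppose a learner achieves $R_r(h)\le\mathrm{OPT}_r+\frac1{10}$ with probability at least $\frac34$ for every $\mathcal D$ with marginal $\mathcal N(0,I_d)$. Then it uses at least $10^{-6}d^{m/2}$ examples.

For fixed $B$, $\varepsilon\le\frac1{10}$ and $\delta\le\frac14$, the optimal sample size and running time in this range are therefore both $d^{\Theta(1/r^2)}$.

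Neither condition in the definition of regularity can simply be dropped. The uniform measure on $\{0,1\}^d$ satisfies the condition on $\mu_1$. Every labeling of it has $\mathrm{OPT}_r=0$ for $r<\frac12$, so learning takes $2^{\Omega(d)}$ examples. Log-concavity alone does not fix a scale, and by Theorem 9 the exponent grows without bound under dilation.

**Conclusion.** For regular marginals, Gaussian smoothing and convex optimization reach the optimal robust loss in polynomial time. The exponent is large, and we make no claim of practicality. We leave open its correct dependence on $\varepsilon$, the extension of Theorem 1 to all isotropic log-concave marginals, and the multiclass case.

## References

- S. Ahmadi, S. Bhandari, A. Blum, C. Dan, P. Jain. Distributional adversarial loss. arXiv:2406.03458, 2024.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
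- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- R. Bhattacharjee, K. Chaudhuri. When are non-parametric methods robust? ICML, 2020.
- P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.
- S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
- L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Inf. Inference*, 2023.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
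- D. Cullina, A. N. Bhagoji, P. Mittal. PAC-learning in the presence of adversaries. NeurIPS, 2018.
- C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. ICML, 2020.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- J. Lange, A. Vasilyan. Robust learning of halfspaces under log-concave marginals. NeurIPS, 2025.
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
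- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Goel, I. Diakonikolas, N. Srebro. Efficiently learning adversarially robust halfspaces with noise. ICML, 2020.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

## A Missing Proofs

### A.1 Standard facts

**(F1)** Convolution preserves log-concavity. The convolution of a $\frac1a$-strongly and a $\frac1b$-strongly log-concave density is $\frac1{a+b}$-strongly log-concave (Brascamp and Lieb, 1976). Hence, for regular $\mu$ and $t\ge1$, the measure $\mu_t$ is $\frac1{1+t}$-strongly log-concave.

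**(F2)** Under a $\frac1a$-strongly log-concave measure, every $1$-Lipschitz $f$ satisfies $\operatorname{Var}f\le a$ and $\Pr[|f-\mathbb Ef|\ge u]\le2e^{-u^2/2a}$ (Bakry et al., 2014). Every log-concave probability measure satisfies $\operatorname{Var}f\le C_P\,\mathbb E\|\nabla f\|^2$ for all smooth $f$, with some finite $C_P$ depending on the measure (Bobkov, 1999).

**(F3)** For $f$ of polynomial growth, Parseval's identity in the Hermite basis reads
$$P_s(f^2)(x)=\sum_{j\ge0}\frac{s^j}{j!}\|\nabla^jP_sf(x)\|^2 .$$

**(F4)** Let $\Gamma\subseteq\mathbb R^d\times\mathbb R^d$ be compact. The supremum of $\pi(\Gamma)$ over couplings $\pi$ of $\mu$ with itself equals the infimum of $\mu(N_+)+\mu(N_-)$ over Borel sets with $\Gamma\subseteq(N_+\times\mathbb R^d)\cup(\mathbb R^d\times N_-)$ (Strassen, 1965).

**(F5)** Let $\nu_0,\nu_1$ have equal finite mass, compact supports and densities $f_0,f_1$. A coupling that minimizes the mean squared distance is given by a map $T$. For $0<t<1$, the image $\nu_t$ of $\nu_0$ under $T_t=(1-t)\mathrm{id}+tT$ has a density $f_t$, and
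$$f_t(T_tx)\le f_0(x)^{1-t}f_1(Tx)^t\qquad\text{for }\nu_0\text{-a.e. }x.$$
This is the Jacobian equation of McCann (1997) combined with concavity of $\log\det$. In particular, if $\nu_0,\nu_1\le\mu$ and $\mu$ has a log-concave density, then $\nu_t\le\mu$.

**(F6)** Suppose a convex function on a Euclidean ball of radius $R$ has unbiased stochastic subgradients with second moment at most $G^2$. Then $n$ steps of averaged projected subgradient descent have expected suboptimality $O(RG/\sqrt n)$ (Nemirovski et al., 2009).

### A.2 Proof of Lemma 3

Fix a classifier $h$ and $\eta>0$. For each label $y$, choose a compact subset $A_y$ of $\{x:h\equiv y\text{ on }\mathcal A_r(x)\}$, so that
$$\Pr[x\in A_y]\ge1-R_r(h)-\eta .$$
Points of $A_+$ and $A_-$ are more than $2r$ apart, since their balls are disjoint. Let
$$\Gamma=\{(x,x')\in A_+\times A_-:\|x-x'\|\le2r(1+\alpha)\}.$$

We claim that every coupling $\pi$ of $\mu$ with itself has $\pi(\Gamma)\le4\alpha$. Suppose $m=\pi(\Gamma)>0$, and let $\nu_0,\nu_1\le\mu$ be the marginals of $\pi$ restricted to $\Gamma$. Take $T$ from (F5).

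By optimality and Jensen's inequality, the mean of $\|Tx-x\|$ under $\nu_0/m$ is at most $2r(1+\alpha)$. This distance is at least $2r$ almost everywhere, because $T$ sends $A_+$ into $A_-$. By Markov's inequality, a set of $\nu_0$-mass at least $m/2$ therefore has
$$\|Tx-x\|\le L:=2r(1+2\alpha).$$
For such $x$ and $0<t<1$,
$$tL-4r\alpha=2r-(1-t)L\le\operatorname{dist}(T_tx,A_+)\le tL .$$
The lower bound uses $\operatorname{dist}(Tx,A_+)\ge2r$. Since $\nu_t\le\mu$, we get
$$\mu\{z: tL-4r\alpha\le\operatorname{dist}(z,A_+)\le tL\}\ge m/2 .$$
Integrate over $t\in(0,1)$. Each $z$ is counted for a set of $t$ of length at most $4r\alpha/L\le2\alpha$. Thus $m\le4\alpha$, as claimed.

By (F4), there are sets $N_+,N_-$ of total $\mu$-measure at most $4\alpha+\eta$ that cover $\Gamma$. Choose compact sets $K_y\subseteq A_y\setminus N_y$ with
$$\Pr[x\in K_y]\ge1-R_r(h)-B(4\alpha+\eta)-2\eta .$$
The closed $(1+\alpha)r$-neighborhoods of $K_+$ and $K_-$ are disjoint. Predict $+1$ on the first neighborhood and $-1$ elsewhere. This classifier is robustly correct at radius $(1+\alpha)r$ whenever $x\in K_y$. Let $\eta\to0$ and take the infimum over $h$. ∎

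### A.3 Proof of Lemma 4

Let $A_y=\{x:h\equiv y\text{ on }\mathcal A_{r'}(x)\}$, and set
$$f(x)=\max\{r'-\operatorname{dist}(x,A_+),\,-r'\},$$
with $f\equiv-r'$ if $A_+$ is empty. This function is bounded and $1$-Lipschitz, and $yf(x)=r'$ for $x\in A_y$.

With $X\sim\mu$, define the smooth function
$$F(z)=\mathbb E[f(X)\mid X+\sqrt tZ=z].$$
The conditional law of $X$ is proportional to $e^{-\|x-z\|^2/2t}\mu(dx)$, so it is $\frac1t$-strongly log-concave. For a unit vector $u$, differentiation, Cauchy–Schwarz and (F2) give
$$\langle\nabla F(z),u\rangle=\frac1t\operatorname{Cov}\big(f(X),\langle X,u\rangle\mid z\big)\le\frac{\sqrt t\sqrt t}{t}=1 .$$
So $F$ is $1$-Lipschitz. Applying (F2) conditionally on $z$ also gives
$$\Pr\big[|f(X)-F(X+\sqrt tZ)|\ge\gamma\big]\le2e^{-\gamma^2/2t}.$$
Replacing $\mu$ by $\mathcal D_X$ multiplies this probability by at most $B$. Outside this event, $x\in A_y$ implies $yF(x+\sqrt tZ)>r'-\gamma$. Finally, $\Pr[x\notin A_y]=R_{r'}(h)$. ∎

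### A.4 Proof of Lemma 5

Let $q$ be the orthogonal projection of $P_sf$ onto $\mathcal P_k$ in $L^2(\mu_a)$. Put $w=P_sf-q$, and write $\|w\|$ for its norm in that space. We may assume $w\neq0$.

Let $Y_t=X+W_t$, where $X\sim\mu$ and $W$ is an independent Brownian motion. For $t>a$, define
$$w_t(z)=\mathbb E[w(Y_a)\mid Y_t=z],\qquad N(t)=\int w_t^2\,d\mu_t,\qquad I(t)=\int\|\nabla w_t\|^2d\mu_t .$$
Jensen's inequality gives $N(t)\le\|w\|^2$. Also $N(t)>0$, because Gaussian convolution is injective on finite signed measures. Since $w\perp q$,
$$\|w\|^2=\mathbb E[w(Y_a)f(Y_{a+s})]\le\sqrt{N(a+s)}\,\|f\|_\infty .$$
It therefore suffices to prove
$$N(a+s)\le e^{-ks/2}\|w\|^2. \tag{2}$$

**Step 0: growth bounds.** Write $\rho_t=e^{-U_t}$ for the density of $\mu_t$. Choose $K$ with $\Pr[\|Y_a\|\le K]\ge\frac12$. In Bayes' formula for $Y_a$ given $Y_t=z$, the likelihood at any point with $\|Y_a-z\|>\|z\|+K$ is at most $2\rho_t(z)$. Hence
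$$\mathbb E[\|Y_a\|^j\mid Y_t=z]\le(2\|z\|+K)^j+2\mathbb E\|Y_a\|^j .$$
The function $w$ has polynomial growth. The derivatives of $w_t$ and $U_t$ are polynomials in $z$, $1/(t-a)$, and conditional moments of $(Y_a,w(Y_a))$. They therefore have polynomial growth in $z$, locally uniformly in $t>a$. Since $\rho_t$ has exponential tails, the differentiations and integrations by parts below are valid.

**Step 1: the rate of decay decreases.** We follow the computation of Klartag and Putterman (2023) and keep the curvature term. Both $\rho_t$ and $\rho_tw_t$ solve the heat equation. Consequently $\partial_tw_t=\mathcal Gw_t$, where we set
$$\mathcal Gu=\tfrac12\operatorname{tr}\nabla^2u-\langle\nabla U_t,\nabla u\rangle,\qquad \mathcal Lu=\operatorname{tr}\nabla^2u-\langle\nabla U_t,\nabla u\rangle .$$
Because $\int\mathcal Lu\,d\mu_t=0$, every family $u_t$ with the growth bounds above satisfies
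$$\frac d{dt}\int u_t\,d\mu_t=\int(\partial_t-\mathcal G)u_t\,d\mu_t .$$
Write $H_t=\langle\nabla^2U_t\nabla w_t,\nabla w_t\rangle$. Direct differentiation gives
$$(\partial_t-\mathcal G)w_t^2=-\|\nabla w_t\|^2,\qquad(\partial_t-\mathcal G)\|\nabla w_t\|^2=-\|\nabla^2w_t\|^2-2H_t .$$
The integrated Bochner identity is $\int(\mathcal Lw_t)^2d\mu_t=\int(\|\nabla^2w_t\|^2+H_t)\,d\mu_t$. Thus
$$N'=-I,\qquad I'=-\int(\mathcal Lw_t)^2d\mu_t-\int H_t\,d\mu_t .$$

Since $I=-\int w_t\mathcal Lw_t\,d\mu_t$, Cauchy–Schwarz gives $\int(\mathcal Lw_t)^2d\mu_t\ge I^2/N$. By (F1), $\nabla^2U_t\succeq\kappa_tI_d$, where $\kappa_t=0$ for $t<1$ and $\kappa_t=1/(1+t)$ for $t\ge1$. So $\lambda=I/N=-(\ln N)'$ satisfies
$$\lambda'=\frac{I'}N+\frac{I^2}{N^2}\le-\kappa_t\lambda .$$
In particular $\lambda$ is nonincreasing, and $\lambda(t)\le2\lambda(1)/(1+t)$ for $t\ge1$. Integrating,
$$N(t)\ge N(1)\Big(\frac{1+t}2\Big)^{-2\lambda(1)}\qquad(t\ge1). \tag{3}$$

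**Step 2: orthogonality forces fast decay at infinity.** Put $g=P_{t-a}w_t$. Choose $q'\in\mathcal P_k$ so that every partial derivative of $g-q'$ of order less than $k$ has mean zero under $\mu_a$. This is a triangular linear system, solved from degree $k-1$ downwards.

Apply the Poincaré inequality for $\mu_a$ a total of $k$ times, and then (F3):
$$\|g-q'\|^2_{L^2(\mu_a)}\le C_P^k\int\|\nabla^kg\|^2d\mu_a\le\frac{C_P^k\,k!}{(t-a)^k}N(t).$$
As $w\perp\mathcal P_k$, we have $N(t)=\int wg\,d\mu_a=\int w(g-q')\,d\mu_a$. Cauchy–Schwarz now gives
$$N(t)\le\frac{C_P^k\,k!}{(t-a)^k}\|w\|^2. \tag{4}$$

**Step 3: comparing exponents.** Let $t\to\infty$ in (3) and (4). This forces $2\lambda(1)\ge k$, whatever the value of $C_P$. By monotonicity, $\lambda(t)\ge k/2$ on $(a,1]$. Hence, for $a<t<a+s$,
$$N(a+s)\le e^{-k(a+s-t)/2}N(t)\le e^{-k(a+s-t)/2}\|w\|^2 .$$
Letting $t\downarrow a$ proves (2). ∎

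### A.5 Proof of Lemma 6

The defect is a convex, positively homogeneous function of the values and gradients of a ladder, and $P_s$ commutes with gradients. So, for ladders whose values and gradients have polynomial growth,
$$v_{q+q'}\le v_q+v_{q'},\qquad v_{P_sq}\le P_sv_q. \tag{5}$$

The likelihood ratio of $\mathcal N(z,sI)$ to $\mathcal N(x,sI)$ has second moment $e^{\|z-x\|^2/s}$ under the latter. For $z\in\mathcal A_r(x)$, Cauchy–Schwarz therefore gives
$$v_p(z)\le P_sv_q(z)\le e^{r^2/2s}\sqrt{P_s(v_q^2)(x)}=c_q(x)/J .$$

Let $z,z'\in\mathcal A_r(x)$ satisfy $\|z-z'\|\le\Delta$, and put $z_t=(1-t)z+tz'$. The derivative of $(1-t)p_j(z_t)+tp_{j+1}(z_t)$ on $[0,1]$ is at least $-v_p(z_t)$. Hence
$$p_j(z)\le p_{j+1}(z')+c_q(x)/J .$$
Divide the segment from $x'$ to $x$ into $J$ equal steps and use this inequality for $j=0,\dots,J-1$. This gives the upper bound. Going from $x$ to $x'$ with $j=-J,\dots,-1$ gives the lower bound. ∎

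### A.6 Proofs of Theorems 1 and 2

We first prove Theorem 2.

**Step 1: a ladder with no defect.** Let $\gamma=\alpha r/2$. Apply Lemma 4 with $r'=(1+\alpha)r$ and $t=3s$, to a classifier within $\varepsilon$ of optimal at radius $r'$. Since $\gamma^2/6s=\Lambda$, we obtain a smooth $1$-Lipschitz $F$ with
$$\Pr\big[yF(x+\sqrt{3s}Z)\le r+\gamma\big]\le\mathrm{OPT}_{(1+\alpha)r}+2\varepsilon. \tag{6}$$

Let $\psi$ vanish on $(-\infty,-\gamma]$ and have derivative $\psi'(u)=(\gamma-|u|)_+/\gamma^2$. Then $0\le\psi\le1$, $\psi=1$ on $[\gamma,\infty)$, and $\psi'$ is $\gamma^{-2}$-Lipschitz. Define
$$g_j=\psi(F+j\Delta)+j\Delta^2/\gamma^2,\qquad -J\le j\le J.$$
The last term has absolute value at most $4/(J\alpha^2)\le\varepsilon$, so $|g_j|\le2$. For $i\in\{j,j+1\}$,
$$g_{j+1}-g_j=\int_{j\Delta}^{(j+1)\Delta}\psi'(F+u)\,du+\frac{\Delta^2}{\gamma^2}\ge\Delta\,\psi'(F+i\Delta)\ge\Delta\|\nabla g_i\| .$$
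Thus $v_g\equiv0$.

**Step 2: a polynomial ladder with small objective.** Apply Lemma 5 with $a=2s$. It gives $\tilde q_j\in\mathcal P_k$ such that $e_j=\tilde q_j-P_sg_j$ satisfies
$$\|e_j\|_{L^2(\mu_{2s})}\le\zeta:=2e^{-ks/4}.$$
Set $q_j^*=P_s\tilde q_j=P_{2s}g_j+P_se_j$, which lies in $\mathcal P_k$. By (5),
$$v_{q^*}\le v_{P_se}\le\sum_j\big(|P_se_j|+\Delta\|\nabla P_se_j\|\big).$$
By (F3), it follows that $\|v_{q^*}\|_{L^2(\mu_s)}\le3J(1+r/\sqrt s)\zeta$. Since $\mathcal D_X\le B\mu$,
$$\varepsilon^{-2}\,\mathbb E_{\mathcal D}c_{q^*}^2\le9B\varepsilon^{-2}J^4e^{r^2/s}(1+r/\sqrt s)^2\zeta^2. \tag{7}$$

Next, $P_sq_j^*=P_{3s}g_j+P_{2s}e_j$. Writing $z=x+\sqrt{3s}Z$, we get
$$\mathbb E\ell_{q^*}\le\mathbb E\big[\mathbf 1_{y=-1}\psi(F(z)+r)+\mathbf 1_{y=+1}(1-\psi(F(z)-r))\big]+\varepsilon+2B\zeta .$$
The bracket is at most $1$, and it vanishes when $yF(z)>r+\gamma$. So (6) gives
$$\mathbb E\ell_{q^*}\le\mathrm{OPT}_{(1+\alpha)r}+3\varepsilon+2B\zeta .$$

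We have $r^2/s=24\Lambda/\alpha^2$. Hence $B$, $1/\varepsilon$ and the coefficient of $\zeta^2$ in (7) are all $e^{O(\Lambda/\alpha^2)}$, with an absolute implied constant. On the other hand, $ks/4\ge C_0\Lambda/(96\alpha^2)$. For large $C_0$, therefore,
$$\Phi(q^*)\le\mathrm{OPT}_{(1+\alpha)r}+4\varepsilon. \tag{8}$$

**Step 3: coefficient and moment bounds.** Let $X\sim\mu$ have mean $\bar x$. With probability $\frac12$, adding $Z_i$ moves $X_i$ further in the direction away from $\bar x_i$. So (F2) for $\mu_1$ gives
$$\Pr[|X_i-\bar x_i|\ge u]\le4e^{-u^2/4}.$$
Under $\mathcal D_X$ this tail is at most $\frac14$ for some $u=O(\sqrt\Lambda)$. With probability at least $1-\delta/3$, the centering step therefore leaves $\|\bar x\|=O(\sqrt{d\Lambda})$. Condition on this event.

We have $\Lambda\le k$ and $1/s\le k$, while $B$, $J$, $1/\varepsilon$ and $e^{r^2/s}$ are $e^{O(k)}$. All moments of $\|x\|$ of order $O(k)$ are thus $(dk)^{O(k)}$, under both $\mu$ and $\mathcal D_X$.

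Also $\|q_j^*\|_{L^2(\mu_s)}\le2+\zeta\le3$. By Markov's inequality, for each $j$ some point $x$ of norm $(dk)^{O(1)}$ satisfies $P_s((q_j^*)^2)(x)\le27$. Expand $q_j^*$ in the orthonormal Hermite polynomials of $(\,\cdot-x)/\sqrt s$. The squares of its coefficients sum to at most $27$. Expanding these polynomials into monomials shows that the coefficient vector of $q^*$ has norm $(dk)^{O(k)}$. So $q^*$ is feasible when $C_1$ is large enough.

**Step 4: optimization.** The objective is the expectation, over $(x,y)$ and $Z$, of
$$\ell_q(x,y)+\varepsilon^{-2}J^2e^{r^2/s}\,v_q(x+\sqrt sZ)^2 .$$
This expression is convex in the coefficients of $q$. Its value and a subgradient can be computed in time $(dk)^{O(k)}$. On the feasible ball, both are bounded by $(dk)^{O(k)}(1+\|x\|+\|Z\|)^{2k}$, so both have second moment $(dk)^{O(k)}$.

By (F6) and Markov's inequality, a run of $(dk)^{O(k)}$ steps is $\varepsilon/2$-optimal with probability at least $\frac12$. Make $O(\log(1/\delta))$ independent runs. Estimate the objective of each to within $\varepsilon/4$ by a median of means, and keep the best. By (8), with probability at least $1-\delta/3$ the chosen ladder satisfies
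$$\Phi(q)\le\mathrm{OPT}_{(1+\alpha)r}+5\varepsilon .$$

**Step 5: thresholding.** For every example, the set of $\tau\in[0,1]$ with $(x,y)\in M_\tau$ has length at most $\ell_q(x,y)+2\varepsilon$. Hence some $\tau$ has $\Pr[M_\tau]\le\mathbb E\ell_q+2\varepsilon$. By uniform convergence for thresholds on the line, with probability at least $1-\delta/3$ the chosen $\tau$ has $\Pr[M_\tau]\le\mathbb E\ell_q+3\varepsilon$.

Markov's inequality gives $\Pr[c_q(x)>\varepsilon]\le\varepsilon^{-2}\mathbb Ec_q^2$. Therefore
$$\Pr\big[(x,y)\in M_\tau\text{ or }c_q(x)>\varepsilon\big]\le\Phi(q)+3\varepsilon\le\mathrm{OPT}_{(1+\alpha)r}+8\varepsilon. \tag{9}$$
Outside this event, Lemma 6 shows that $h\equiv y$ on $\mathcal A_r(x)$. This proves Theorem 2.

**Proof of Theorem 1.** If $r>1$, divide all inputs by $r$. This preserves regularity, because by (F1) the law of $X/r+Z$ is $\frac{r^2}{1+r^2}$-strongly log-concave. So we may assume $r\le1$. Apply Theorem 2 with accuracy $\varepsilon/9$ and $\alpha=\varepsilon/(36B)$. By Lemma 3, the excess loss is at most $8\varepsilon/9+4B\alpha=\varepsilon$. ∎

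### A.7 Proof of Theorem 7

The first inequality is the standard thresholding argument (see Bungert et al., 2023). Given $b$, let $g(x)=\Pr[b(x+\sigma Z)=+1]$. Let $h_\tau$ predict $+1$ exactly when $g>\tau$, with $\tau$ uniform in $[0,1]$. Its expected robust loss on $(x,-1)$ is $\max_{\mathcal A_r(x)}g$. On $(x,+1)$ it is $1-\min_{\mathcal A_r(x)}g$. Hence
$$\mathrm{DR}_{r,\sigma}(b)=\mathbb E_\tau R_r(h_\tau)\ge\mathrm{OPT}_r .$$

For the second inequality, let $\mathcal D^\sigma$ be the law of $(x+\sigma Z,y)$. Moving the supremum inside the probability shows that $\mathrm{DR}_{r,\sigma}(b)$ is at most the robust loss of $b$ under $\mathcal D^\sigma$.

Apply Lemma 4 with $t=\sigma^2$, $\gamma=\sigma\sqrt{2\ln(r/\sigma)}$ and $r'=r+\gamma$. The classifier $\operatorname{sign}F$ is robustly correct on $(z,y)$ whenever $yF(z)>r$. Together with Lemma 3, this gives
$$\mathrm{OPT}_r(\mathcal D^\sigma)\le\mathrm{OPT}_{r+\gamma}(\mathcal D)+2B\sigma/r\le\mathrm{OPT}_r(\mathcal D)+\beta .$$

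Finally, suppose $\mathcal D$ is $B$-regular. By (F1), $\mathcal D^\sigma$ becomes $B$-regular after its inputs are divided by $\sqrt{1+\sigma^2}$. The rescaled radius is at least $\min\{r,1\}/\sqrt2$. Apply Theorem 1 to these noisy examples. ∎

### A.8 Proof of Theorem 8

The quantity $c_q(x)^2$ is the expectation of $J^2e^{r^2/s}v_q(x+\sqrt sZ)^2$. Because the coefficients of $q$ lie in the feasible ball, this random variable has variance $(dk(1+\|x\|))^{O(k)}$. In the stated time, a median of means estimates $c_q(x)^2$ to within $\varepsilon^2$, with probability at least $1-\delta'$.

Abstain if the estimate exceeds $2\varepsilon^2$. Otherwise, return $-1$ if $p_J(x)<\tau-2\varepsilon$. Failing that, return $+1$ if $p_{-J}(x)>\tau+2\varepsilon$, and abstain if neither holds.

Suppose the estimate is accurate. If a label is returned, then $c_q(x)\le2\varepsilon$, and Lemma 6 gives the first property. If $c_q(x)\le\varepsilon$ and $(x,y)\notin M_\tau$, then a label is returned, and by Lemma 6 it is $y$. The second property now follows from (9). ∎

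### A.9 Proof of Theorem 9

Let $M=\binom dm$. Let $\phi(x)\in\mathbb R^M$ list the multilinear monomials of degree $m$, which are orthonormal under $\mathcal N(0,I_d)$. Draw $\xi\sim\mathcal N(0,I_M)$, put $f(x)=\langle\xi,\phi(x)\rangle/\sqrt M$, and label $x$ by $\operatorname{sign}f(x)$. The probabilities below include the draw of $\xi$.

**The optimum is small.** Given $x$, the value $f(x)$ is a centered Gaussian with variance $V=\|\phi(x)\|^2/M$. We have $\mathbb EV=1$. For independent uniform $m$-subsets $S,S'$ of $[d]$,
$$\mathbb EV^2=\mathbb E\,3^{|S\cap S'|}\le\sum_j\binom mj2^j(m/d)^j\le e^{2m^2/d}.$$
Since $m^2/d\le10^{-16}$, Chebyshev's inequality gives $\Pr[V<\frac14]\le0.004$. Bounding the Gaussian density when $V\ge\frac14$, we get
$$\Pr[|f(x)|\le0.01]\le0.024. \tag{10}$$

Orthonormality gives $\mathbb E\|\nabla^jf(x)\|^2\le m^j$. By Taylor's formula,
$$\mathbb E\sup_{x'\in\mathcal A_r(x)}|f(x')-f(x)|\le\sum_{j\ge1}\frac{(r\sqrt m)^j}{j!}\le2\cdot10^{-4}.$$
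Markov's inequality and (10) now show that $\mathbb E_\xi\mathrm{OPT}_r\le\mathbb E_\xi R_r(\operatorname{sign}f)\le0.044$.

**The learner's loss is large.** Suppose the learner sees $n\le10^{-6}M$ examples. Let $\Pi$ project onto the span of their feature vectors. Write $f=f_1+f_2$, where $f_1=\langle\Pi\xi,\phi\rangle/\sqrt M$. The training labels depend on $\xi$ only through $\Pi\xi$.

For a fresh $x$, we have $\mathbb Ef_1(x)^2\le n/M$, so $\Pr[|f_1(x)|\ge0.005]\le0.04$. Together with (10), this gives
$$\Pr[|f_2(x)|>|f_1(x)|]\ge0.936 .$$
Given the training inputs, $\Pi\xi$, the learner's coins and $x$, the variable $f_2(x)$ is symmetric. On the event above, the label is therefore a fair coin independent of the prediction. So the learner's expected error is at least $0.468$, even without an adversary.

Its expected excess robust loss is thus at least $0.42$. The assumed guarantee would bound it by $\frac1{10}+\frac14$, a contradiction. Hence
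$$n>10^{-6}\binom dm\ge10^{-6}(d/m)^m\ge10^{-6}d^{m/2}. \qquad ∎$$
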